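# How long must a time series be to reveal its intrinsic dimensionality?

Claude

*Autonomous unpublished manuscript*

**Abstract** The intrinsic dimensionality (id) of a time series is usually estimated from its delay vectors, and the length this requires is commonly taken to be exponential in the id. We prove that in the worst case it is much larger, whatever the estimator, and we give matching upper bounds.

First, consider systems on a torus whose dynamics have a fixed integer Lipschitz bound $L\ge2$ and whose derivatives up to order $s$ are polynomially bounded in the dimension. Every sequence in $[0,1]^N$ is the exact output, from a suitable initial state, of such a system of dimension $(2+o(1))\sqrt{s\log N/\log L}$. For white noise the least dimension is $(1+o(1))\sqrt{s\log N/\log L}$. Second, let the initial state follow the invariant measure, and let the id be at most $n$. Under quantitative regularity, observability and ergodicity assumptions, smooth systems observed through two channels need series of length $\exp(\Theta(n^2))$. For Lipschitz systems with a fixed Lipschitz bound $L>1$ and a fixed number of channels, the minimax error is $\Theta(\min\{n,n^3/\log N\})$.

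**Keywords** Intrinsic dimensionality estimation · Time series · Method of delays · Minimax bounds

## 1 Introduction

The id of a time series is the dimension of the attractor that generates it. It guides the choice of model order, and a small value is often read as evidence of determinism. In practice, windows of the series are treated as points and passed to an estimator designed for point clouds.

Rozza et al. (2012) follow this route for three of their six real datasets. Citing Eckmann and Ruelle (1992), they relate the failure of estimators at high id to a sample requirement that is exponential in the id. Their estimator IDEA compensates by fitting a curve that behaves like $a_0-a_1/\log N$ to the estimates computed on subsamples. They close by asking for a bound on the finite sample error.

For time series, such a bound cannot be borrowed from the theory of independent samples. A chaotic system with $d$ degrees of freedom may create order $d$ bits per step, and all of them must pass through one measured number. Determinism may therefore be visible only at resolution $e^{-\Theta(d)}$, where the attractor has $e^{\Theta(d^2)}$ cells. On the other hand, an estimator can use the temporal order and every digit of the data. We show that this does not remove the obstacle, and we determine its size in three settings.

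1. **Exact fitting.** Take a uniformly expanding map of the $d$-torus with constant Jacobian and entropy $h$. With a $C^s$ observable of polynomially bounded norm and a suitable initial state, it reproduces white noise up to the sharp threshold $\log N=(1+o(1))hd/s$ (Theorem 1). Hence the largest dimension that $N$ observations can certify, over all initial states, has order $\sqrt{\log N}$ (Theorem 2).
2. **Smooth systems.** In a class of smooth, observable systems of id at most $n$, started from the invariant measure and seen through two channels, $e^{Cn^2}$ observations give the exact id. With $e^{cn^2}$ observations, no estimator is reliably within $n/5$ (Theorem 3).
3. **Lipschitz systems.** Without the smoothness assumption, the best possible error has order $\min\{n,n^3/\log N\}$ (Theorem 4). Accuracy $\pm1$ then takes $\exp(\Theta(n^3))$ observations. In this class the $1/\log N$ decay fitted by IDEA is the minimax rate, and no extrapolation can remove it.

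These are worst-case results about growing dimension, and they do not assess any particular low dimensional dataset. Observations are noiseless throughout.

Sect. 2 reviews earlier work. Sect. 3 treats exact fitting. Sect. 4 describes the statistical model and two estimators, which Sects. 5 and 6 prove optimal in order. Sect. 7 lists open problems.

**Notation.** We write $\mathbb T=\mathbb R/\mathbb Z$. The symbol $|\cdot|$ denotes the supremum norm, or the induced distance on $\mathbb T^d$, and $\|\cdot\|$ is the Euclidean norm. The number $\|g\|_s$ is the largest supremum of a partial derivative of order $1,\dots,s$ of a component of $g$. Positive constants $c,C$ may change from line to line.

## 2 Related works

The method of delays rests on the embedding theorems of Takens (1981) and Sauer et al. (1991). Eftekhari et al. (2018) give conditions under which the embedding is stable, and Śpiewak (2026) analyses the false nearest neighbors algorithm as the length tends to infinity. These works do not determine the length needed to estimate the id. Börner et al. (2023) infer dimensions of about 100 from one variable in particular systems, which worst-case bounds do not exclude.

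For independent samples from a manifold, finite sample results are given by Kim et al. (2019), Block et al. (2021), and Grillet and Souto (2022). They take the geometry of the observed manifold as given, whereas the geometry of a delay reconstruction is produced by the dynamics. The exponential requirements of Smith (1988) and Eckmann and Ruelle (1992) concern the correlation integral. The latter authors obtain $d\le2\log_{10}N$ for one decade of scaling.

The closest work is that of Olbrich and Kantz (1997); see also Eq. (12) of Cencini et al. (2000). By a scaling argument, they find that a deterministic scaling range in embedding dimension $m>d$ requires about $e^{mh}$ points. The idea that entropy times dimension is the relevant exponent is theirs. Their argument concerns scaling plots and does not bound other estimators. We are not aware of earlier lower bounds of this size for arbitrary estimators, of the sharp exponent $hd/s$, or of the cubic law.

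Several of our tools are borrowed. Sinai (1964) showed that entropy suffices to produce independent outputs through a *measurable* observable. Our fitting algorithm resembles hashing with several choices (Azar et al. 1999), and Lemma 4 is the count of Kolmogorov and Tikhomirov (1959). The two estimators are versions of those of Kégl (2002) and Fukunaga and Olsen (1971). Lemma 6 adapts the lattice smoothing argument of Micciancio and Regev (2007). Replacing a random function by fresh randomness until an input repeats is a standard device in cryptography.

## 3 The square-root law

In this section we ask which sequences a $d$-dimensional system can produce. We first fix the dynamics, and then let them vary.

### 3.1 Theoretical results

Fix an integer $s\ge1$. A map $T:\mathbb T^d\to\mathbb T^d$ *reproduces* $y\in[0,1]^N$ if there are $x\in\mathbb T^d$ and $\varphi:\mathbb T^d\to\mathbb R$ with

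$$\|\varphi\|_s\le d^{s+1},\qquad y_t=\varphi(T^tx)\quad(0\le t<N).$$

*White noise* is a uniform random point of $[0,1]^N$.

For $1<\beta\le L$, a $C^1$ map $T$ is $(\beta,L)$-*expanding* if $\beta|v|\le|DT(x)v|\le L|v|$ for all $x,v$. Its lift is an $L$-Lipschitz diffeomorphism of $\mathbb R^d$ with a $1/\beta$-Lipschitz inverse. Every point has $e^h$ preimages, where $h\in[d\log\beta,d\log L]$ is the topological entropy. Distinct points of $T^{-j}z$ are at least $L^{-j}$ apart, since their lifted images differ by a nonzero integer vector. Put

$$d_*=d\ \text{ if }|\det DT|\text{ is constant},\qquad d_*=h/\log L\ \text{ otherwise}.$$

**Theorem 1** *Fix $s,\beta,L$. There is $C$ such that the following hold for all large $d$ and every $(\beta,L)$-expanding map $T$ of $\mathbb T^d$.*

*(a) If $\log N\le d_*^2\log\beta/(4s)-Cd$, then $T$ reproduces every $y\in[0,1]^N$.*

*(b) If $\log N\le hd_*/s-Cd\log d$, then $T$ reproduces white noise with probability at least $1-e^{-d^2}$.*

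*(c) If $\log N\ge hd/s+Cd\log d$, then $T$ reproduces white noise with probability at most $e^{-N/2}$.*

The threshold is thus $\exp(\Theta(d^2))$ for every such map. It is $\exp((1+o(1))hd/s)$ when the Jacobian is constant.

**Theorem 2** *Fix integers $s\ge1$ and $L\ge2$. Let $d(y)$ be the least $d$ such that $y$ is reproduced by an $L$-Lipschitz map $T$ of $\mathbb T^d$ with $\|T\|_s\le d^{s+1}$. As $N\to\infty$,*

$$\max_{y\in[0,1]^N}d(y)\le(2+o(1))\sqrt{\frac{s\log N}{\log L}}.$$

*For white noise, $d(y)\big/\sqrt{s\log N/\log L}\to1$ in probability.*

Consequently, a lower bound on the state dimension that is valid for all these systems and all initial states cannot exceed this maximum, on any data.

### 3.2 Preliminary lemmas

Fix a smooth $\chi\ge0$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\chi(u-j)^2=1$, so that $\chi(0)=1$. Let $X(u)=\prod_i\chi(u_i)$. For integers $b\ge1$ and $M\ge4$, define on $\mathbb T^b$ the random function

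$$G(x)=\sum_{\nu\in\mathbb Z^b}\xi_{\nu\bmod M}\,X(Mx-\nu),\tag{1}$$

where the $M^b$ coefficients $\xi$ are independent standard normals.

**Lemma 1** *The values of $G$ at points with pairwise distances at least $2/M$ are independent standard normals. With probability at least $1-e^{-b}$,*

$$\sup|\partial^\alpha G|\le C_s(b+\log M)M^{j}\quad\text{for every derivative }\partial^\alpha\text{ of order }0\le j\le s.$$

*Proof* Such points involve disjoint sets of coefficients, and the squared weights at each point sum to one.

In the variable $u=Mx$, each derivative of order at most $s+1$ is a sum of at most $2^b$ coefficients with weights bounded by $C_s$. Its variance is at most $C_s$, by the product form of $X$. Take a grid of spacing $1/(b2^b)$ in $u$. The coefficients and the derivatives at grid points number at most $\exp(C(b+\log M)^2)$. By a union bound, all are at most $C'(b+\log M)$ in modulus with the stated probability. The mean value theorem extends the bound off the grid. □

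In the rest of this section, constants depend only on $s,\beta,L$, and $d$ is large.

**Lemma 2** *Let $0<r<1/2$ and $\beta^{-k}\le r$. Any ball of radius $r$ contains at most a fraction $(3Lr)^{d_*}$ of $T^{-k}z$.*

*Proof* Suppose the Jacobian is constant. The inverse branches of $T^k$ map the unit cube centered at $z$ to disjoint cells of volume $e^{-kh}$. Each cell lies within $r/2$ of the corresponding preimage of $z$. Comparing volumes bounds the fraction by $(3r)^d$.

In general, let $j$ be the largest integer with $2rL^j<1$. Then $0\le j\le k$, and $T^j$ is injective on the ball. The fraction is therefore at most $e^{-jh}\le(2Lr)^{h/\log L}$. □

**Lemma 3** *Let $d^4e^{-h}\le\sigma\le1$. There is $f:\mathbb T^d\to[0,1]$ with $\|f\|_s\le Cd^s$ such that, for all $z\in\mathbb T^d$ and $u\in[0,1]$, at least $\sigma e^h/6$ points $x\in T^{-1}z$ satisfy $|f(x)-u|\le\sigma$.*

*Proof* Take $b=d$ and $M=4+\lceil2L\rceil$ in (1), and let $f$ be the normal distribution function applied to $G$. By Lemma 1, with high probability $\|f\|_s\le Cd^s$ and $f$ is $Cd^2$-Lipschitz. The values of $f$ on any fixed $T^{-1}z$ are independent and uniform.

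Split $[0,1]$ into equal intervals of length between $\sigma/3$ and $\sigma/2$. By Chernoff's bound, a given interval receives fewer than $\sigma e^h/6$ of these values with probability at most $e^{-d^4/24}$. A union bound covers all intervals and all $z$ in a $\sigma d^{-3}$-net, since there are $e^{O(d^2)}$ such pairs. Moving an arbitrary $z$ to the net moves each preimage by at most $\sigma d^{-3}$, and changes its value by at most $\sigma/2$. □

**Lemma 4** *Let $0<\eta<1/2$. The functions $g$ from $\mathbb T^d$ to $\mathbb T$, or to $[-2d^{s+2},2d^{s+2}]$, with $\|g\|_s\le d^{s+1}$ split into at most $e^{E(\eta)}$ classes of uniform diameter at most $\eta$, where*

$$E(\eta)=d^{Cd}\eta^{-d/s}\log(1/\eta).$$

*Proof* Cut $\mathbb T^d$ into $d^{O(d)}\eta^{-d/s}$ cubes of side at most $d^{-1}(\eta/(4d^{s+1}))^{1/s}$. On each cube the Taylor polynomial of degree $s-1$ has error at most $\eta/4$. Round its at most $(d+1)^s$ coefficients to multiples of $\eta/(4(d+1)^s)$. Classify the functions by the rounded data. □

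### 3.3 The fitting algorithm

The idea is to let the choice of preimages fit the leading digits of $y$. The observable then fits the remaining digits, which is possible if the orbit never returns too close to itself.

*Proof of Theorem 1(a) and (b)* We will choose $\sigma\in[d^4e^{-h},e^{-cd}]$ at the end. Take $f$ from Lemma 3 and put $\ell=C_1\sigma^{1/s}$, with $C_1$ a large constant.

Set $x_N=0$ and build the orbit backwards. At step $t=N-1,\dots,0$:

- call $x\in T^{-1}x_{t+1}$ a *candidate* if $|f(x)-y_t|\le\sigma$;
- call a candidate *free* if it is at distance at least $\ell$ from each of $x_{t+1},\dots,x_{N-1}$;
- stop if fewer than $\sigma e^h/12$ candidates are free, and otherwise draw $x_t$ uniformly among the free ones.

If the algorithm never stops, define

$$\varphi(x)=f(x)+\sum_{t<N}\big(y_t-f(x_t)\big)\,X\big(2(x-x_t)/\ell\big).$$

The supports of the bumps have disjoint interiors. Hence $\varphi(T^tx_0)=y_t$ and $\|\varphi-f\|_s\le C\sigma\ell^{-s}\le1$, so $T$ reproduces $y$.

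It remains to bound the probability of stopping. Given all earlier steps, a specified preimage of $x_{t+1}$ is selected with probability at most $\Gamma e^{-h}$. For a fixed $y$ we may take $\Gamma=12/\sigma$. For white noise, revealed one term at a time, we may take $\Gamma=24$, because that preimage is a candidate with probability at most $2\sigma$.

Put $r=2L\ell$ and $k=\lceil\log(1/r)/\log\beta\rceil=O(d)$. Fix a ball of radius $r$ and an index $t\le N-k$. By Lemma 2, given the steps down to index $t+k$, the probability that $x_t$ is constructed and lies in the ball is at most

$$p=\Gamma^k(3Lr)^{d_*}.\tag{2}$$

Suppose the algorithm stops at step $t$. Then at least $\sigma e^h/12\ge d^4/12$ candidates are not free, and each is within $\ell$ of some $x_u$ with $t<u<N$. Different candidates give different $u$, since $2\ell<1/L$. For each such $u$, the point $x_{u+1}$ is within $L\ell$ of $x_{t+1}$.

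Fix an $L\ell$-net with $e^{O(d^2)}$ points. We have shown that some ball of radius $r$ centered on this net is visited at least $d^4/12$ times. Discard the indices above $N-k$ and keep the most frequent residue class modulo $k$. This leaves $j=\lceil cd^3\rceil$ visits whose indices are at least $k$ apart. By (2) and successive conditioning, the probability of stopping is at most $e^{O(d^2)}(Np)^j$. This is below $e^{-d^2}$ whenever $Np\le1/2$.

For (b), take $\sigma=d^4e^{-h}$ and $\Gamma=24$. Then $\log(1/p)=hd_*/s-O(d\log d)$.

For (a), take $\sigma=e^{-a}$ with $a=\frac12d_*\log\beta\le h/2$, and $\Gamma=12/\sigma$. Then

$$\log\frac1p=\frac{d_*a}{s}-\frac{a^2}{s\log\beta}+O(d)=\frac{d_*^2\log\beta}{4s}+O(d).\qquad□$$

### 3.4 Counting the reproducible sequences

Write $B=d^{s+2}$. Every admissible $\varphi$ is $B$-Lipschitz, and it is bounded by $2B$ if it takes a value in $[0,1]$.

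*Proof of Theorem 1(c)* Let $\eta=e^{-h}/(8B)$, and fix an $\eta$-net of $\mathbb T^d$ with at most $(2/\eta)^d$ points. Given $x$, move $T^Nx$ to the nearest net point and follow the same inverse branches back. The resulting orbit stays within $\eta$ of the orbit of $x$. There are at most $(2/\eta)^de^{hN}$ such orbits.

Replace $\varphi$ by a representative of its class in Lemma 4. The two replacements change each $y_t$ by at most $2B\eta$. The reproducible sequences therefore have volume at most

$$e^{E(\eta)}(2/\eta)^d\big(4B\eta e^h\big)^N=e^{E(\eta)}(2/\eta)^d2^{-N}.$$

Since $\log E(\eta)=hd/s+O(d\log d)$, the claim follows. □

*Proof of Theorem 2* The map $x\mapsto Lx$ has $\beta=L$, $h=d\log L$ and $d_*=d$. Both upper bounds thus follow from Theorem 1.

For the lower bound we count again, now with $T$ unknown. Let $k=\lceil\sqrt d\rceil$, and let $1/\eta$ be an integer. Apply Lemma 4 to $\varphi$ and to each component of $T$, and choose an admissible representative $(T',\varphi')$ in each class of pairs. Let $z_i$ be the point of the grid of spacing $\eta$ nearest to $T^{ik}x$. For $0\le j\le k$,

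$$|T^{ik+j}x-T'^jz_i|\le\eta(1+L+\dots+L^j)\le2L^k\eta .$$

Given $T'$ and $z_i$, there are thus at most $(6L^k)^d$ choices for $z_{i+1}$. Moreover, $y_{ik+j}$ is within $3BL^k\eta$ of $\varphi'(T'^jz_i)$. The reproducible sequences have volume at most

$$e^{(d+1)E(\eta)}\,\eta^{-d}\,\big(6^{d/k}L^d\cdot6BL^k\eta\big)^N.$$

The last bracket is at most $1/2$ for some $\eta$ with $\log(1/\eta)=d\log L+O(\sqrt d)$. The volume is then at most $e^{-N/2}$ once $\log N\ge d^2\log L/s+Cd^{3/2}$. Smaller dimensions are covered by adding idle coordinates. □

## 4 Two id estimators for time series

The orbits of Sect. 3 start from specially chosen states. From now on the initial state is drawn from the invariant measure.

### 4.1 Theoretical results

A *system* consists of a compact metric space $(K,\rho)$ of diameter at most one, a map $T:K\to K$ preserving a probability measure $\mu$, and an observable $\varphi:K\to\mathbb R^q$. The data are $y_t=\varphi(T^tx)$ for $0\le t<N$, with $x\sim\mu$. The delay map is $\Phi=(\varphi,\varphi\circ T,\dots,\varphi\circ T^{m-1})$.

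The class $\mathcal L(n,q,m,L,\kappa)$ contains the systems with the following properties.

- **(H1) Dimension.** For some real $d\in(0,n]$, every closed ball of radius $r\le1$ has measure between $(r/9)^d$ and $(9r)^d$. This $d$ is the id.
- **(H2) Lipschitz bounds.** $T$ is $L$-Lipschitz and $\varphi$ is $1$-Lipschitz.
- **(H3) Observability.** $\rho(x,x')\le\kappa|\Phi(x)-\Phi(x')|$ for all $x,x'$.
- **(H4) Ergodic rate.** $\operatorname{Var}\big(\frac1N\sum_{t<N}g\circ T^t\big)\le9^n/N$ for every $1$-Lipschitz $g$ and every $N$.

By (H1)–(H3), $d$ is the Hausdorff, box and correlation dimension of both the attractor and its delay reconstruction.

The smooth class $\mathcal M(n)$ is the subclass of $\mathcal L(n,2,2n+1,4,4^n)$ satisfying one more condition.

- **(H5) Smoothness.** $K$ is a closed connected Riemannian manifold with geodesic distance $\rho$. The maps $T$ and $\varphi$ are $C^2$, with second covariant derivatives of norm at most $4^n$.

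An estimator is any measurable function of the series. It may depend on the parameters of the class.

**Theorem 3** *There are absolute constants $c,C$ such that, for all large $n$:*

*(a) if $N\ge e^{Cn^2}$, some estimator returns the exact id with probability at least $1-N^{-1/2}$ on every system in $\mathcal M(n)$;*

*(b) if $N\le e^{cn^2}$, every estimator errs by at least $n/5$, with probability at least $1/3$, on some system in $\mathcal M(n)$.*

**Theorem 4** *Let $1\le q\le n/2$, $\ n/q\le m\le5n/q$, $\ \log L\ge10q/n$, $\ 9\le\kappa\le L^m$, and $N\ge2$. Then, up to absolute constant factors,*

$$\inf_{\hat d}\ \sup_{\mathcal L(n,q,m,L,\kappa)}\mathbb E|\hat d-d|\ \asymp\ \min\left\{n,\ \frac{n^3\log L}{q\log N}\right\}.$$

For fixed $L$ and $q$, a small fixed relative error takes $\exp(\Theta(n^2))$ observations, and error one takes $\exp(\Theta(n^3))$. The familiar $\exp(\Theta(n))$ cost of a fixed relative error returns when the number of channels is proportional to $n$.

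### 4.2 The algorithms

Let $N'=N-m+1$ be the number of delay vectors.

**Lemma 5** *Under (H1) and (H4), for $0<r\le1$, the points $T^tx$ with $t<N'$ are $r$-dense in $K$ with probability at least $1-(36/r)^{5n}/N'$.*

*Proof* A maximal set with pairwise distances greater than $r/2$ has at most $(36/r)^d$ points. For each of its points $z$, the function $(r/2-\rho(\cdot,z))_+$ has mean at least $(r/4)(r/36)^d$. By Chebyshev's inequality, its time average vanishes with probability at most $9^n(4/r)^2(36/r)^{2d}/N'$. Sum over $z$. □

*Proof of the upper bound in Theorem 4* We may assume $\log N'\ge20n\log36$, since otherwise the claimed bound has order $n$. Put $r=36N'^{-1/(10n)}$. Let $Z$ be the size of a greedily chosen maximal set of delay vectors with pairwise distances greater than $r$. Define

$$\hat d=\min\{n,\ \log Z/\log(1/r)\}.$$

The selected states are more than $r/L^m$ apart, so $Z\le(18L^m/r)^d$. With probability at least $1-N'^{-1/2}$ the orbit is $r$-dense. By (H3), the balls of radius $2\kappa r$ around the selected states then cover $K$, so $Z\ge(18\kappa r)^{-d}$. On this event,

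$$|\hat d-d|\le\frac{d\log(18\kappa L^m)}{\log(1/r)}\le\frac{20n^2\log(18\kappa L^m)}{\log N'}\le\frac{Cn^3\log L}{q\log N}.$$

The complementary event adds at most $nN'^{-1/2}$ to the expected error, which the bound absorbs. □

*Proof of Theorem 3(a)* Use the Euclidean norm on delay vectors. By the chain rule, there is $\Lambda=e^{O(n)}$, with $\Lambda\ge\max\{20,\kappa\}$, that bounds the first two derivatives of $\Phi$ along unit speed geodesics. Put $R=\Lambda^{-4}$ and $z_0=\Phi(x)$. Let $\hat d$ be the least dimension of a linear subspace $W$ such that all delay vectors within $R$ of $z_0$ lie within $R/10$ of $z_0+W$.

By (H3), $\|D\Phi(x)v\|\ge\|v\|/\Lambda$, so the image $V$ of $D\Phi(x)$ has dimension $d$. For $\|v\|\le\Lambda R$, Taylor's formula gives

$$\|\Phi(\exp_xv)-z_0-D\Phi(x)v\|\le\Lambda^3R^2\le R/20.\tag{3}$$

Every delay vector within $R$ of $z_0$ equals $\Phi(\exp_xv)$ for such a $v$. Hence $\hat d\le d$.

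By Lemma 5, the orbit is $R/(20\Lambda)$-dense except with probability $e^{O(n^2)}/N'$. In that case (3) shows that, for every unit vector $e\in V$, some delay vector is within $R/10$ of $z_0+Re/2$. If $\dim W<d$, choose $e$ orthogonal to $W$. The corresponding delay vector is within $R$ of $z_0$ and at least $2R/5$ from $z_0+W$. Hence $\hat d=d$. □

## 5 Considerations about estimators on smooth systems

In this section we prove Theorem 3(b). We first show that exponentially small observation noise makes the output of a linear Anosov map almost white. We then replace the noise by a smooth deterministic perturbation of the observable.

### 5.1 A linear system observed with noise

Let $d\in[n/2,n]$ be even, and let $A_0=\begin{pmatrix}2&1\\1&1\end{pmatrix}$. Form $A$ by placing $d/2$ copies of $A_0$ on the diagonal and setting every superdiagonal entry equal to one. The map $Tx=Ax$ is a hyperbolic automorphism of $\mathbb T^d$ and preserves the uniform measure $\mu$. The norm of $A$ is at most $3$ for $|\cdot|$ and at most $4$ for $\|\cdot\|$.

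The characteristic polynomial is $P(z)=(z^2-3z+1)^{d/2}$. With $\omega=(3+\sqrt5)/2$, the entropy is $h=\frac d2\log\omega>0.48d$.

Write $x_i(t)=(A^tx)_i$ and $u_t=x_1(t)$. Each row of $A$ expresses the next coordinate through earlier ones:

$$x_{i+1}(t)=x_i(t+1)-\sum_{j\le i}A_{ij}x_j(t).$$

The coefficients on the right have absolute sum $3$. By induction, $x_i(t)$ is an integer combination of $u_t,\dots,u_{t+i-1}$. Denoting by $\Delta$ the difference between two orbits,

$$|\Delta x_i(t)|\le3^{i-1}\max_{0\le j<i}|\Delta u_{t+j}|.\tag{4}$$

It also follows that the first coordinate is a cyclic covector for $A$. An integer polynomial $Q$ therefore satisfies $\sum_tQ_tu_t\equiv0$ exactly when $Q=PR$ for an integer polynomial $R$.

**Lemma 6** *Let $x$ be uniform and let $\xi_t$ be independent standard normals, independent of $x$. Suppose $a=2\pi^2\sigma^2e^{2h}\ge1$. The density of $(u_t+\sigma\xi_t)_{t<N}$ on $\mathbb T^N$ differs from one by at most $(1+3e^{-a})^N-1$.*

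*Proof* Identify frequencies with integer polynomials $Q$ of degree less than $N$. The Fourier coefficient at $Q$ is $\exp(-2\pi^2\sigma^2\|Q\|^2)$ if $Q=PR$, and zero otherwise.

The real polynomial $\tilde P(z)=(\omega-z)^{d/2}(1-z/\omega)^{d/2}$ has the same modulus as $P$ on the unit circle. By Parseval's identity, $\|PR\|=\|\tilde PR\|$. Since $\tilde P(0)=e^h$, the $j$th coefficient of $\tilde PR$ is $e^h(R_j+c_j)$, where $c_j$ depends only on $R_0,\dots,R_{j-1}$.

By Poisson summation, for every real $c$,

$$\sum_{i\in\mathbb Z}e^{-a(i+c)^2}\le\sum_{i\in\mathbb Z}e^{-ai^2}\le1+3e^{-a}.$$

Keep only the coefficients of $\tilde PR$ with index below $N-d$, and sum over the $R_j$ from last to first. The Fourier coefficients, including the constant one, add up to at most $(1+3e^{-a})^N$. □

### 5.2 Removing the noise

*Proof of Theorem 3(b)* Fix $s\ge2$; the theorem needs only $s=2$. Take $G$ from (1) with $b=\lfloor d/100\rfloor$ and $M=\lfloor e^{d/(20s)}\rfloor$, and let $\sigma=e^{-d/4}$. Define

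$$\theta(x)=x_1+\sigma G(x_1,\dots,x_b),\qquad\varphi=\frac{(\cos2\pi\theta,\ \sin2\pi\theta)}{4\pi\sqrt n}.$$

On the event of Lemma 1, $\sigma G$ and its derivatives up to order $s$ are at most $Cde^{-d/5}$. Let $\rho$ be the Euclidean distance on $\mathbb T^d$ divided by $\sqrt d$. We check that on this event the system belongs to $\mathcal M(n)$.

*(H1), (H2), (H5).* A $\rho$-ball of radius $r\le1$ has volume between $r^d$ and $(\sqrt{2\pi e}\,r)^d$. The map $T$ is linear and $4$-Lipschitz. The angle $\theta$ is $2\sqrt d$-Lipschitz, so $\varphi$ is $1$-Lipschitz, and its Hessian has norm $O(\sqrt n)$.

*(H3).* For two orbits, put $\delta=\max_{t<2d}|\Delta\theta(T^tx)|$ and $U_i=\max_{t<d+ib}|\Delta u_t|$. By (4),

$$U_i\le\delta+Cd^2e^{-d/5}3^b\,U_{i+1}\le\delta+e^{-d/6}U_{i+1}\qquad(0\le i<100).$$

Also $U_{100}\le3^{2d}|\Delta x|$ and $|\Delta x|\le3^dU_0$. Therefore

$$|\Delta x|\le2\cdot3^d\delta+3^{3d}e^{-100d/6}|\Delta x|,$$

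which gives $|\Delta x|\le4\cdot3^d\delta$. Since $\rho\le|\Delta x|$ and $\delta\le5\sqrt n\,|\Delta\Phi|$, (H3) holds with $\kappa=4^n$ for large $n$.

*(H4).* Under $A^{\mathsf T}$, the first nonzero block $\nu'\in\mathbb Z^2$ of a frequency $\nu\ne0$ evolves by $A_0$. The positive integers $a_t=\|A_0^t\nu'\|^2$ satisfy $a_{t+1}+a_{t-1}=7a_t$. After the first step away from their minimum, they grow by a factor of at least $6$ per step. Hence $\sum_{\nu\in O}\|\nu\|^{-2}\le4$ for every nonzero orbit $O$ of $A^{\mathsf T}$. For $1$-Lipschitz $g$, the Cauchy–Schwarz inequality gives

$$\sum_{t\in\mathbb Z}|\operatorname{Cov}(g,g\circ T^t)|\le\sum_O\Big(\sum_{\nu\in O}|\hat g(\nu)|\Big)^2\le4\sum_\nu\|\nu\|^2|\hat g(\nu)|^2\le1.$$

This implies (H4).

*The law of the series.* For $t\ne t'$ the matrix $A^t-A^{t'}$ is nonsingular, so $(A^t-A^{t'})x$ is uniform. Except with probability $N^2(4/M)^b$, the $N$ arguments of $G$ along the orbit are pairwise at least $2/M$ apart. Given such an $x$, the values of $G$ are independent standard normals.

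Now $(4/M)^b=\exp(-d^2/(2000s)+O(d))$, and Lemma 6 applies with $a\ge e^{0.46d}$. Conditioning $G$ on the event of Lemma 1 changes the law by at most $e^{-b}$. So for $N\le e^{cn^2}$, with $c=c(s)$, the law of the angles, averaged over $G$, is within $o(1)$ of the uniform law in total variation.

The uniform law does not depend on $d$. Choose two even values of $d$ in $[n/2,n]$ that differ by more than $2n/5$. No estimate is less than $n/5$ from both. For one of them the averaged probability of an error of at least $n/5$ is thus at least $1/2-o(1)$, and the same holds for some fixed $G$. □

An exponential $\kappa$ is unavoidable for this map, whichever observable is chosen. Under (H3), rounding the two channels to precision $1/(10\sqrt d\,\kappa)$ gives a generating partition, because distinct orbits cannot stay within $1/10$ of each other in $|\cdot|$ at all times. The partition has at most $(C\sqrt d\,\kappa)^2$ elements, so $\kappa\ge ce^{h/2}/\sqrt d$. The next construction needs only $\kappa=9$.

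## 6 Considerations about estimators on Lipschitz systems

In this section we prove the lower bound of Theorem 4. We give one Bernoulli shift two metrics of different dimension. The two systems display the same first $J$ digits, and a mask hides the remaining ones.

### 6.1 The systems

Let $k=\lfloor n/q\rfloor\ge2$, so that $qk\ge2n/3$ and $k\log L\ge5$. Put

$$J=2+\Big\lceil\frac{4\log_2N}{qk}\Big\rceil,\qquad\varepsilon_1=\min\Big\{1,\frac{k\log L}{5J}\Big\},$$

and let $\varepsilon\in\{0,\varepsilon_1\}$. The space $K$ consists of the sequences $x=(x_a)_{a\ge0}$ with $x_a\in\{0,1\}^q$. The map $T$ is the left shift, and $\mu$ is the uniform product measure.

**The metric.** Write $a=ik+p$ with $0\le p<k$, and call $i$ the block of $a$. Set

$$w(a)=i+\frac pk+\varepsilon\,\frac pk\min\{i,J\}.$$

Let $F_p$ be the inverse of the function $u\mapsto u+\varepsilon(p/k)\min\{u,J\}$ on $[0,\infty)$. Put

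$$F=\sum_{p<k}F_p,\qquad k_\varepsilon=\sum_{p<k}\frac1{1+\varepsilon p/k}\in[k/2,k].$$

The slopes of $F$ lie in $[k_\varepsilon,k]$, and $F(u)=k_\varepsilon u$ for $u\le J$. Define

$$v(a)=F(w(a))/k_\varepsilon,\qquad\rho(x,x')=\max\{3^{-v(a)}:x_a\ne x'_a\}.$$

**The observable.** The integers $\tau_i=\lceil v(ik)\rceil$ are strictly increasing, and $\tau_i=i$ for $i\le J$. Let $e_j(x)=x_{ik}$ if $j=\tau_i$, and $e_j(x)=0$ if $j$ is not of this form.

The *key* of $x$ is $(x_a)_{a<Jk/2}$. Its coordinates satisfy $v(a)=w(a)\le2a/k<J$. Choose functions $H_j$ from keys to $\{0,1\}^q$, with $H_j=0$ for $j<J$. With $\oplus$ denoting addition modulo two, define

$$\varphi(x)=\sum_{j\ge0}2\cdot3^{-j-1}\big(e_j(x)\oplus H_j(\operatorname{key}x)\big).$$

If $j$ is the first index at which the digits of two outputs differ, then

$$3^{-j-1}\le|\varphi(x)-\varphi(x')|\le3^{-j}.\tag{5}$$

**Lemma 7** *For every choice of the $H_j$, this system belongs to $\mathcal L(n,q,m,L,9)$ and has id $d_\varepsilon=qk_\varepsilon\log2/\log3$.*

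*Proof (H1).* For fixed $p$ and $u\ge p/k$, the number of blocks $i$ with $w(ik+p)\le u$ is $\lfloor F_p(u-p/k)\rfloor+1$. It is zero for $u<p/k$. Since $F_p$ is $1$-Lipschitz, this number is within one of $F_p(u)$. Summing over $p$, the number of $a$ with $v(a)\le u$ is within $k$ of $k_\varepsilon u$. By left limits the same holds for $v(a)<u$.

A closed ball of radius $r=3^{-u}$ fixes exactly the coordinates with $v(a)<u$. Its measure is therefore $r^{d_\varepsilon}$, up to a factor $2^{qk}\le9^{d_\varepsilon}$.

*(H2).* We have $w(a+1)-w(a)\le(1+\varepsilon J)/k$. Hence

$$v(a+1)-v(a)\le\frac{2(1+\varepsilon J)}k\le\frac45\log L\le\frac{\log L}{\log3},$$

and the shift is $L$-Lipschitz.

If $\rho(x,x')=3^{-u}$, all coordinates with $v(a)<u$ agree. Digit $j$ of $\varphi$ depends only on coordinates with $v(a)\le j$. So all digits with $j<u$ agree, and (5) shows that $\varphi$ is $1$-Lipschitz.

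*(H3).* Suppose $|\Phi(x)-\Phi(x')|<3^{-u-1}$ for an integer $u\ge0$. Since $m\ge k$, (5) shows that the digits $j\le u$ agree at all times $t<k$. For $j<J$, digit $j$ at time $t$ is $x_{jk+t}$. Thus the blocks $i\le\min\{u,J-1\}$ agree.

If $u\ge J$, the keys at times $t<k$ also agree, because they use only coordinates below $k+Jk/2\le Jk$. The masks then cancel. In both cases, every block with $\tau_i\le u$ agrees.

A coordinate $a$ in any other block $i$ has $v(a)\ge v(ik)>\tau_i-1\ge u$. Therefore $\rho(x,x')\le3^{-u}$. For $x\ne x'$, taking the largest admissible $u$ gives (H3) with $\kappa=9$. If no $u$ is admissible, (H3) follows from $\rho\le1$.

*(H4).* Since $v(a)\ge a/k$, the sum $S=\sum_a3^{-v(a)}$ is at most $3k/2$. Let $c_a$ be the largest change in $\sum_{t<N}g\circ T^t$ caused by changing $x_a$. Then $c_a\le S$ and $\sum_ac_a\le NS$. The Efron–Stein inequality bounds the variance of the sum by $\frac12\sum_ac_a^2\le NS^2/2\le9^nN$. □

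The dynamics here are linear in suitable coordinates: $x\mapsto(3^{-v(a)}x_a)_a$ embeds $K$ isometrically in $\ell^\infty$ and turns $T$ into a weighted shift.

### 6.2 Comparison of the two laws

*Proof of the lower bound in Theorem 4* Draw all values of the $H_j$ with $j\ge J$ independently and uniformly. Let $\mathbb P_\varepsilon$ be the resulting law of the series.

The keys at two times $t<t'$ coincide exactly when $x_{t'+a}=x_{t+a}$ for all $a<Jk/2$. Taken in order of increasing $a$, each of these equations involves a new coordinate. Their joint probability is therefore at most $2^{-qkJ/2}$. By the choice of $J$, all $N$ keys are distinct with probability at least $7/8$.

Given an $x$ with distinct keys, the digits $j\ge J$ of all observations are independent and uniform. The digits $j<J$ equal $x_{jk+t}$. Neither description involves $\varepsilon$. Hence $\mathbb P_0$ and $\mathbb P_{\varepsilon_1}$ are within $1/8$ in total variation, and every estimator satisfies

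$$\mathbb E_0|\hat d-d_0|+\mathbb E_{\varepsilon_1}|\hat d-d_{\varepsilon_1}|\ge\tfrac78(d_0-d_{\varepsilon_1}).$$

By Lemma 7, each expectation is an average over systems of the class.

Finally, $k-k_{\varepsilon_1}\ge\sum_{p<k}\varepsilon_1p/(2k)\ge\varepsilon_1k/8$, and $J\le C(1+\log N/n)$. Therefore

$$d_0-d_{\varepsilon_1}\ge cn\varepsilon_1\ge c\min\Big\{n,\frac{n^3\log L}{q\log N}\Big\}.\qquad□$$

## 7 Conclusions and future works

For a series with few channels, the worst-case cost of id estimation is not $\exp(\Theta(n))$. It is $\exp(\Theta(n^2))$ in the smooth class studied here, and $\exp(\Theta(n^3))$ for unit accuracy in the Lipschitz class. The lower bounds cover every function of the series, including estimators on disjoint windows, calibration by simulation, and extrapolation from subsamples. Theorem 4 also shows what does help: the logarithm of the required length is inversely proportional to the number of channels.

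Three questions remain open. The sharp exponent $hd/s$ is proved for expanding maps with constant Jacobian and a freely chosen initial state; we do not know whether it holds for random initial states or for Anosov diffeomorphisms. The lower bound of Theorem 3 observes an angle, hence two real channels, and a version with one real channel is missing. Finally, the cubic law uses a non-smooth observable, so the minimax rate for smooth observations of fractal attractors is undetermined.
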